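\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[a4paper,total={6in,9in}]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EF}{\mathrm{E}_{\mathcal{F}}}

\begin{document}

\title{Sharp Bounds on the Asymptotic Bias of the Highly Stratified Fine--Gray Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the censoring-weighted partial likelihood of the stratified proportional subdistribution hazard model with $K$ centers of size $m$. Fu et al.\ (2016) state that its penalized maximizer is root-$n$ consistent and has the oracle properties when $m$ is fixed. We show that this is false for every $m\ge2$, even when the model is correct and the censoring times are i.i.d.\ and independent of everything else. We then determine the size of the error under such censoring, for nondegenerate within-center designs with bounded covariates, coefficients and cumulative baselines. For one binary covariate with hazard ratio $r$, and for each $m$, the possible limits $\rho$ of the estimated hazard ratio are exactly the solutions of $\rho^2/(1+\rho)<r<\rho(1+\rho)$. If a censoring time reaches the end of follow-up with probability $g$, the worst-case bias over a sufficiently large bounded class, capped at one, has order $(1-g)/(1+mg)$, uniformly in $m$ and $g$. No other nonrandom weight in $[0,1]$, depending on the time of the competing event and the current time, improves this order. Among randomized weights of this form, only those distributed as imputed censoring indicators remove the bias in all models.
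\end{abstract}

\section{Introduction}
\label{intro}
Kidney transplant registries collect outcomes from hundreds of centers. An analysis of graft failure must allow for differences between these centers, and for the competing risk of death with a functioning graft (DWFG). Matched studies pose the same problem with centers of size two. Without competing risks, stratification is a complete remedy: the stratified Cox score is unbiased however small the strata are \citep{holt}.

The proportional subdistribution hazard (PSH) model of \citet{fg} keeps a patient in the risk set after a competing event, with a weight equal to the chance of being still uncensored. \citet{zhou} stratified this model. In their regularly stratified regime there are few large centers, and the censoring distribution is estimated within each. In their highly stratified regime there are many small centers, and it is estimated from the pooled data. They reported consistency in both regimes. \citet{fu} added penalties for variable selection. Their Theorem 2 asserts root-$n$ consistency and the oracle properties in the highly stratified regime.

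Other work on the weights has concentrated on the censoring model, by allowing it to depend on covariates \citep{he,kim} or to have an administrative component \citep{scheike}. \citet{ruan} replaced the weights by imputed censoring times. In survey sampling it is known that inverse probability weights can bias likelihood methods in small clusters \citep{pfef,graubard}. The mechanism studied here is of that kind, and it is present when the censoring distribution is known.

In this paper, we disprove Theorem 2 of \citet{fu} at every center size and find what can take its place. We assume throughout a correct model, completely independent censoring, and the boundedness and design conditions of Appendix A. For a binary covariate we find the exact set of possible limits. For general covariates we find the order of the worst-case bias, and its leading constant for i.i.d.\ covariates with no effect. The lower bound holds for a whole class of weights. We also show that, in a broad family of models, the estimator is root-$n$ consistent if and only if $K=O(m)$. Biases of order $1/m$ and conditions on $K/m$ are familiar from profile likelihoods with incidental parameters \citep{ns,sartori}. Here they arise although the partial likelihood has eliminated the baselines.

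Section \ref{model} gives the model and a counterexample that can be checked by hand. Section \ref{bounds} describes the bounds, Section \ref{appl} applies them to variable selection, and Section \ref{disc} discusses their scope. The theorems are stated and proved in Appendices A--D.

\section{The Stratified PSH Model with Small Centers}
\label{model}
\subsection{Notation}
\label{notation}
There are $K$ i.i.d.\ centers with $m\ge2$ patients each, and $n=Km$. We omit the center index. Patient $i$ has covariates $Z_i\in\mathbb R^d$, failure time $T_i$, cause $\epsilon_i$ (1 for graft failure, 2 for DWFG) and censoring time $C_i$. We observe $Z_i$, $X_i=\min(T_i,C_i)$, whether $T_i\le C_i$, and if so the cause. Graft failures are recorded on $[0,\tau]$, and $N_i$ counts an observed graft failure of patient $i$. Put $\Delta_{ij}=Z_i-Z_j$.

The characteristics of a center generate a $\sigma$-field $\F$. They are its covariates, a cumulative baseline $\Lambda$, and subdistribution functions $F_{2i}$. The functions $\Lambda$ and $F_{2i}$ are absolutely continuous and vanish at zero. Given $\F$, the patients are independent, and for $t\le\tau$
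\[
\Pr(T_i\le t,\epsilon_i=1\mid\F)=1-e^{-r_i\Lambda(t)},\qquad
\Pr(T_i\le t,\epsilon_i=2\mid\F)=F_{2i}(t),
\]
where $r_i=e^{\beta^TZ_i}$. Necessarily $F_{2i}(\tau)\le e^{-r_i\Lambda(\tau)}$. We write $\EF$ for expectation given $\F$. A model is \emph{homogeneous} if $\Lambda$ is nonrandom, the $Z_i$ are i.i.d., and $F_{2i}$ is a fixed function of $Z_i$. In that case all $n$ patients are i.i.d.\ and there is no center effect.

The $n$ censoring times are i.i.d.\ and independent of everything else. The function $G(t)=\Pr(C_i\ge t)$ is continuous on $[0,\tau]$, and $g=G(\tau)\in(0,1)$.

\subsection{Weighted Partial Likelihood}
Let $W_i(t)=1$ if $X_i\ge t$. Let $W_i(t)=G(t)/G(s)$ if patient $i$ was observed to have DWFG at a time $s<t$. Otherwise let $W_i(t)=0$. Then
\begin{equation}
\EF W_i(t)=\mu_i(t),\qquad\text{where }\ \mu_i(t)=G(t)e^{-r_i\Lambda(t)}.
\label{mean}
\end{equation}
At a trial value $b$, with $\rho_i=e^{b^TZ_i}$, a center contributes
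\begin{equation}
l(b)=\sum_{i=1}^m\int_0^\tau\Big\{b^TZ_i-\log\sum_{j=1}^m\rho_jW_j(t)\Big\}\,dN_i(t).
\label{lik}
\end{equation}
Let $l^S$ be the sum of (\ref{lik}) over centers, with $G$ replaced by its pooled Kaplan--Meier estimator $\hat G$. This is equation (2) of \citet{fu} with their highly stratified weights. Its maximizer is $\hat\beta$. The penalized objective is
\begin{equation}
Q^S(b)=l^S(b)-n\sum_{j=1}^dp_\lambda(|b_j|),
\label{pen}
\end{equation}
with the LASSO, adaptive LASSO, SCAD or MCP penalty as defined there.

Put $L(b)=\E\, l(b)$ and $u(b)=\nabla L(b)$, and let $\beta^*$ maximize $L$. We call $\beta^*-\beta$ the bias.

\subsection{A Counterexample}
Take pairs consisting of one treated patient ($Z=1$) and one control ($Z=0$), and let $\tau=3$. During $(0,1)$ the control has DWFG with probability $1/2$. There is no other DWFG before $\tau$. Each censoring time falls in $(1,2)$ with probability $1/2$, and otherwise exceeds $\tau$. Each patient has graft failure with overall probability $1/2$, at a time uniform on $(2,3)$. The two cumulative incidence functions of graft failure agree, so $\beta=0$. Three configurations give a nonzero score.
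\begin{center}
\begin{tabular}{lcc}
\hline
Observed configuration & Probability & Score at $\rho=e^b$\\
\hline
Treated fails, control under observation & $1/32$ & $1/(1+\rho)$\\
Treated fails, control had DWFG & $1/8$ & $1/(1+2\rho)$\\
Control fails, treated under observation & $3/32$ & $-\rho/(1+\rho)$\\
\hline
\end{tabular}
\end{center}
Hence $u(0)=1/96$. The equation $u(b)=0$ reduces to $6\rho^2-3\rho-5=0$, and the estimated hazard ratio converges to $(3+\sqrt{129})/12\approx1.20$.

The second row causes the bias. If the censoring time of the dead control were known, the control would be in the risk set half of the time, and the mean score at $b=0$ would be $1/4$. A weight of one half gives $1/3$ instead. Thus the identity $\partial\chi(\beta_0)/\partial\beta=0$, used in the proof of Theorem 2 of \citet{fu}, does not hold.

\section{Bounds on the Bias}
\label{bounds}
\subsection{Centers of Fixed Size}
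Inconsistency does not depend on the special timing in this example. Suppose that the covariates are i.i.d.\ and independent of the center effects, and that they do not affect the incidence of DWFG before $\tau$. Then every $\beta\ne0$ is estimated inconsistently, provided that censoring can fall between a DWFG and a graft failure (Theorem \ref{generic}).

For one binary covariate, put $r=e^\beta$ and $\rho=e^{\beta^*}$. Theorem \ref{binary} shows that, for each $m\ge2$, the pairs that occur as the model and $G$ vary are exactly those with
\begin{equation}
\frac{\rho^2}{1+\rho}<r<\rho(1+\rho).
\label{range}
\end{equation}
When $r=1$, the limit can be anywhere between $(\sqrt5-1)/2$ and $(\sqrt5+1)/2$. A true effect can be erased or reversed if and only if $1/2<r<2$. For matched pairs the theorem also gives the exact range for each $G$.

With several covariates, any sufficiently small $\beta$ can be turned into any sufficiently small $\beta^*$ by changing only the incidence of DWFG. For any $\beta$, there are models with $\beta^*$ arbitrarily close to $\beta/2$ (Theorem \ref{support}).

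\subsection{Dependence on Center Size and Censoring}
The range (\ref{range}) does not shrink with $m$, because heavy censoring can empty the risk sets of a large center. The relevant quantity is
\[
\delta=\frac{1-g}{1+mg}.
\]
Over the bounded classes of Appendix A, the bias capped at one is at most a constant times $\delta$, and this order is attained once the class is large enough (Theorem \ref{worst}). For a single i.i.d.\ binary covariate, independent of the baseline and with $\beta=0$, the worst-case bias is $\{1+o(1)\}(1-g)/(mg)$ as $m\to\infty$ with $G$ fixed.

\subsection{Extension to Other Weights}
One might try to cancel the bias by adjusting the weights. A \emph{rule} is a measurable function $v(s,t,\zeta)\in[0,1]$, which may depend on $m$ and $G$. It gives the weight $W_i(t)=v(s,t,\zeta_i)$ after an observed DWFG at $s<t$, and leaves the other weights unchanged. Here the $\zeta_i$ are independent uniform variables drawn by the analyst. A rule is \emph{nonrandom} if it ignores $\zeta$. The Fine--Gray rule is $v=G(t)/G(s)$.

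The lower bound of order $\delta$ holds for every nonrandom rule. For a suitable $G$ it also holds for the within-center Kaplan--Meier weights of the regularly stratified method (Theorem \ref{worst}). A rule is unbiased in all models if and only if its weight is a Bernoulli variable with mean $G(t)/G(s)$ (Theorem \ref{unique}). Imputing a censoring time from $G$, the idea of \citet{ruan}, gives such a weight.

\section{Application to Penalized Variable Selection}
\label{appl}
Fix the model and $m$, and let $K\to\infty$ and $\lambda\to0$. Under the conditions of Appendix A, every local maximizer of (\ref{pen}) converges to $\beta^*$, for each of the four penalties (Theorem \ref{sample}). Our examples have independent centers, finite baselines and positive definite information, as \citet{fu} require. Their tuning conditions allow SCAD and MCP with $\lambda\to0$ and $\sqrt K\lambda\to\infty$.

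In the examples of Theorem \ref{support}, any prescribed set of irrelevant covariates is therefore selected with probability tending to one. The estimates of the relevant coefficients can at the same time converge to wrong values. Thus the consistency, sparsity and asymptotic normality assertions of their Theorem 2 all fail.

A weaker statement is true. If $m\to\infty$ with $G$ and $\beta$ fixed, and $\lambda$ tends to zero more slowly than $n^{-1/2}+m^{-1}$, then the oracle estimator is a local maximizer for SCAD and MCP with probability tending to one. Its error is $O_p(n^{-1/2}+m^{-1})$. In the models of Theorem \ref{generic} the second term cannot be removed, and root-$n$ consistency holds exactly when $K=O(m)$.

\section{Discussion}
\label{disc}
The weights in the stratified PSH likelihood have the right mean, but the score is not linear in them. The resulting bias matters most for matched sets, and for centers in which few patients could be followed to the end of the study. It can be small in registry data. At $m=98$, the median center size in the transplant analysis of \citet{fu}, and at the illustrative value $g=1/2$, the leading term $(1-g)/(mg)$ is about $0.01$. We do not claim that their empirical conclusions change.

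Our results do not contradict their Theorem 1, where $K$ is fixed, or their Theorem 3, which concerns the marginal model. Our lower bounds apply to weighted partial likelihoods, and not to all estimators. Indeed, Theorem \ref{unique} shows that imputation from $G$ restores an unbiased score. Averaging the criterion over several imputations keeps this property. We have not determined the exact worst-case bias for fixed $m\ge3$ and fixed $g$.

\appendix
\section{Conditions and Preliminary Results}
The dimension $d$ is fixed. We use the following conditions, where $M$ is a finite constant.
\begin{enumerate}
\item[C1.] The data follow the model of Section \ref{notation}.
\item[C2.] $\|Z_i\|$, $\|\beta\|$ and $\Lambda(\tau)$ are at most $M$, $\E\Lambda(\tau)>0$, and
\[
\E\Big\{\frac1{m(m-1)}\sum_{i\ne j}\Delta_{ij}\Delta_{ij}^T\,\Big|\,\Lambda\Big\}\succeq M^{-1}I .
\]
\item[C3.] $\E\Lambda(\tau)\ge M^{-1}$ and $m^{-1}\sum_i\Pr(T_i>\tau\mid\F)\ge M^{-1}$.
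\end{enumerate}
A \emph{model} satisfies C1 and C2 for some $M$. Condition C3 is needed only in Appendix D. The Fine--Gray rule is used unless another is named. Positive constants $c,C$ may change from line to line. Integrals with respect to $\Lambda$ are over $[0,\tau]$, and $\mu_i=Ge^{-r_i\Lambda}$ for every rule.

If $X$ is a sum of independent $[0,1]$-valued variables and $\nu=\E X$, then
\begin{equation}
(1+\nu)^{-k}\le\E(1+X)^{-k}\le C(1+\nu)^{-k},\qquad k=1,2.
\label{inv}
\end{equation}
This follows from Jensen's inequality and the Chernoff bound $\Pr(X\le\nu/2)\le e^{-\nu/8}$.

\subsection{The Population Score}
Put $R_{ij}=\sum_{l\ne i,j}\rho_lW_l$, and define the functions of $t$ and $b$
\[
A_{ij}=\EF\frac1{\rho_i+\rho_j+R_{ij}},\qquad
B_{ij}=\EF\frac{W_j(1-W_j)}{(\rho_i+\rho_jW_j+R_{ij})(\rho_i+\rho_j+R_{ij})}.
\]

\begin{lem}
\label{scorelem}
For every rule, $L$ is strictly concave and has a unique maximizer, and
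\begin{equation}
u(b)=\E\int\sum_{i\ne j}\Delta_{ij}\,r_i\rho_j\mu_i\,
\EF\frac{W_j}{\rho_i+\rho_jW_j+R_{ij}}\,d\Lambda .
\label{score}
\end{equation}
At $b=\beta$, with $v=v(s,t,\zeta_j)$,
\begin{equation}
\begin{split}
u(\beta)=\E\int\sum_{i\ne j}\Delta_{ij}r_ir_j\mu_i(t)\int_0^t\EF\Big\{&\frac{G(s)\,v}{r_i+r_jv+R_{ij}(t)}\\
&-\frac{G(t)}{r_i+r_j+R_{ij}(t)}\Big\}\,dF_{2j}(s)\,d\Lambda(t).
\end{split}
\label{scorerule}
\end{equation}
For the Fine--Gray rule,
\begin{equation}
u(\beta)=\E\int\sum_{i\ne j}\Delta_{ij}\,r_ir_j^2\,\mu_iB_{ij}\,d\Lambda .
\label{scorefg}
\end{equation}
\end{lem}

\begin{proof}
A graft failure of patient $i$ contributes $-\log(1+\sum_{j\ne i}W_je^{b^T\Delta_{ji}})$ to (\ref{lik}). Given $\F$, the process $N_i$ has mean measure $r_i\mu_i\,d\Lambda$ and is independent of the other patients. Differentiation gives (\ref{score}).

At $b=\beta$, subtract $\mu_jA_{ij}$ from the inner expectation in (\ref{score}). This leaves the sum unchanged, since $\Delta_{ij}r_ir_j\mu_i\mu_jA_{ij}$ is antisymmetric. We have $\Pr(X_j\ge t\mid\F)=\mu_j(t)-G(t)F_{2j}(t)$, and an observed DWFG has subdistribution $G(s)\,dF_{2j}(s)$. This gives (\ref{scorerule}). Formula (\ref{scorefg}) follows from (\ref{mean}), the conditional independence of $W_j$ and $R_{ij}$, and
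\[
\frac w{x+yw}-\frac w{x+y}=\frac{yw(1-w)}{(x+yw)(x+y)}.
\]

For a failure of patient $i$, set $W_i=1$ and $\pi_j=\rho_jW_j/\sum_l\rho_lW_l$. The negative Hessian of its contribution is the weighted covariance matrix
\begin{equation}
V_i=\sum_{j<l}\pi_j\pi_l\Delta_{jl}\Delta_{jl}^T\ \preceq\ \sum_{j\ne i}\pi_j\Delta_{ij}\Delta_{ij}^T,
\qquad \|V_i\|\le M^2 .
\label{V}
\end{equation}
Since $F_{2j}(t)\le e^{-r_j\Lambda(\tau)}$, we have $\Pr(X_j\ge t\mid\F)\ge c\{\Lambda(\tau)-\Lambda(t)\}$. Retaining only patients $j$ with $X_j\ge t$ yields
\[
-\nabla^2L(b)\succeq c_b\,\E\Big\{\Lambda(\tau)^2\sum_{i\ne j}\Delta_{ij}\Delta_{ij}^T\Big\},\qquad
-L(b)\ge c\,\E\Big\{\Lambda(\tau)^2\sum_{i\ne j}|b^T\Delta_{ij}|\Big\},
\]
with positive constants that may depend on $m$, $g$ and $M$. By C2, $L$ is strictly concave and tends to $-\infty$ as $\|b\|\to\infty$.
\end{proof}

\begin{lem}
\label{curv}
Let $J=\E\int m^2G^2(1+mG)^{-1}d\Lambda$. For $\|b\|\le M'$,
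\[
-\nabla^2L(b)\succeq cJI,\qquad \|u(\beta)\|\le C\delta J,\qquad \|\EF\nabla l(\beta)\|\le C,
\]
where $c$ and $C$ depend only on $M$ and $M'$.
\end{lem}

\begin{proof}
Given $\F$, the $W_j$ are independent, lie in $[0,1]$, and have means between $cG$ and $G$. For a failure of $i$ and distinct $i,j,l$, Jensen's inequality gives
\[
\EF\,\pi_i\pi_j\ge\frac{cG}{(1+mG)^2},\qquad \EF\,\pi_j\pi_l\ge\frac{cG^2}{(1+mG)^2}.
\]
The coefficient of $\Delta_{jl}\Delta_{jl}^T$ in $\sum_ir_i\mu_i\EF V_i$ is thus at least
\[
\frac{cG^2\{2+(m-2)G\}}{(1+mG)^2}\ge\frac{cG^2}{2(1+mG)}.
\]
Integrating and using C2 proves the first bound.

Nonzero weights are at least $g$, so $\EF W_j(1-W_j)\le(1-g)G$. By (\ref{inv}), $B_{ij}\le C(1-g)G/(1+mG)^2$. The derivation of (\ref{scorefg}) holds conditionally on $\F$, and gives
\[
\|\EF\nabla l(\beta)\|\le C(1-g)\int\frac{m^2G^2}{(1+mG)^2}\,d\Lambda .
\]
The other two bounds follow from $G\ge g$ and $\Lambda(\tau)\le M$.
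\end{proof}

\subsection{Window Models}
Choose a covariate distribution, $\beta$, a number $\kappa>0$, and a function $p$ with $0\le p(z)\le\exp(-\kappa e^{\beta^Tz})$. A \emph{window model} is the homogeneous model in which $F_{2i}$ spreads mass $p(Z_i)$ uniformly over an interval $H$, and $\Lambda$ spreads mass $\kappa$ uniformly over a later interval $H'\subset[0,\tau]$. Any remaining probability is placed after $\tau$. If $\exp(-\kappa e^{\beta^Tz})-p(z)$ is bounded away from zero, then C3 holds for some $M$.

\begin{lem}
\label{window}
Fix $m$, $G$ and a nonrandom rule. There are $\bar v\in[0,1]$ and a sequence of pairs $(H,H')$ along which, for every choice of the other ingredients, $u$ converges locally uniformly to a function $u^\circ$. This function is given by (\ref{score}) with $d\Lambda$ replaced by $dx$ on $(0,\kappa)$, with $\mu_i=ge^{-r_ix}$, and with conditionally independent weights
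\[
W_j=\begin{cases}1&\text{with probability } g\{e^{-r_jx}-p(Z_j)\},\\
\bar v&\text{with probability } p(Z_j),\\ 0&\text{otherwise.}\end{cases}
\]
For the Fine--Gray rule, $\bar v=g$.
\end{lem}

\begin{proof}
Choose Lebesgue points $(s_k,t_k)\to(0,\tau)$ of $v$ such that $v(s_k,t_k)$ converges, and call the limit $\bar v$. Take shrinking squares $H\times H'$ around them, so small that the average of $|v-\bar v|$ over the square tends to zero. Then $G\to1$ on $H$ and $G\to g$ on $H'$. Substitute $x=\Lambda(t)$ in (\ref{score}). The integrand is bounded and Lipschitz in the weights, uniformly for bounded $b$, so we may pass to the limit.
\end{proof}

\section{Possible Limits of the Highly Stratified Estimator}
\subsection{A Competing Risk That Does Not Depend on Covariates}
\begin{thm}
\label{generic}
Let $\beta\ne0$ and $F_{21}=\dots=F_{2m}=F_2$ on $[0,\tau]$. Let the covariates be i.i.d.\ and independent of $(\Lambda,F_2)$. Suppose that their distributions, $\beta$ and $G$ do not depend on $m$, and that
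\[
\E\int_0^\tau\!\!\int_0^t\{G(s)-G(t)\}\,dF_2(s)\,d\Lambda(t)>0 .
\]
Then there are $c,C>0$ such that $c/m\le\|\beta^*-\beta\|\le C/m$ for all $m\ge2$.
\end{thm}

\subsubsection*{Proof of Theorem \ref{generic}}
Take $b=\beta$ and a pair with $r_i>r_j$. Given $\F$, the distributions of $W_i$ and $W_j$ agree on $(0,1)$. Also $r_i+r_jw\ge r_j+r_iw$ for $w\le1$. Hence $B_{ij}\le B_{ji}$, and clearly $\mu_i\le\mu_j$. Moreover $B_{ji}\ge cq/m^2$, where
\[
q(t)=\EF W_i(1-W_i)\ge g\int_0^t\{G(s)-G(t)\}\,dF_2(s).
\]
By (\ref{scorefg}), the pair contributes to the integrand of $\beta^Tu(\beta)$ the amount
\begin{align*}
\beta^T\Delta_{ij}\,r_ir_j(r_j\mu_iB_{ij}-r_i\mu_jB_{ji})
&\le-\beta^T\Delta_{ij}\,r_ir_j(r_i-r_j)\mu_jB_{ji}\\
&\le-c\,(\beta^T\Delta_{ij})^2q/m^2 .
\end{align*}
Summing over pairs and using independence gives $\beta^Tu(\beta)\le-c$. By (\ref{V}), $\|\nabla^2L\|\le mM^2$ everywhere. Since $u(\beta^*)=0$, the lower bound follows. The upper bound follows for large $m$ from Theorem \ref{worst}.a below. The finitely many other $m$ are absorbed into $C$. \qed

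\subsection{One Binary Covariate}
\begin{thm}
\label{binary}
Let $d=1$, $Z_i\in\{0,1\}$, $r=e^\beta$ and $\rho=e^{\beta^*}$.
\begin{enumerate}[(a.)]
\item In every model,
\begin{equation}
\frac{\rho(\rho+g)}{1+\rho}<r<\frac{\rho(1+\rho)}{1+g\rho}.
\label{rangeg}
\end{equation}
\item For $m=2$ and any $G$, every positive pair $(r,\rho)$ satisfying (\ref{rangeg}) occurs.
\item For any $m\ge2$, a positive pair $(r,\rho)$ occurs for some $G$ if and only if it satisfies (\ref{range}).
\end{enumerate}
The models in (b) and (c) can be taken to be homogeneous and to satisfy C3.
\end{thm}

\subsubsection*{Proof of Theorem \ref{binary}.a}
At $b=\beta^*$, with sums over pairs having $Z_i=1$ and $Z_j=0$, define
\begin{gather*}
P=\E\int\sum\mu_i\mu_jA_{ij}\,d\Lambda,\qquad
P_0=\E\int\sum\mu_i\,\EF\frac{W_j}{\rho+W_j+R_{ij}}\,d\Lambda,\\
P_1=\E\int\sum\mu_j\,\EF\frac{W_i}{1+\rho W_i+R_{ij}}\,d\Lambda .
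\end{gather*}
By (\ref{score}), $rP_0=\rho P_1$, and by C2, $P>0$. For $w\in[g,1]$ and $R\ge0$,
\[
1\le\frac{1+\rho+R}{\rho+w+R}\le\frac{1+\rho}{\rho+g},\qquad
1\le\frac{1+\rho+R}{1+\rho w+R}\le\frac{1+\rho}{1+g\rho}.
\]
The upper bounds are strict at $w=1$, a value that has positive probability whenever $\Lambda(t)<\Lambda(\tau)$. Using (\ref{mean}), we obtain
\[
1\le\frac{P_0}P<\frac{1+\rho}{\rho+g},\qquad 1\le\frac{P_1}P<\frac{1+\rho}{1+g\rho}.
\]
Since $r=\rho P_1/P_0$, this proves (\ref{rangeg}). \qed

\subsubsection*{Proof of Theorem \ref{binary}.b and \ref{binary}.c}
Necessity in (c) follows from (a). For the constructions, consider any covariate distribution and any $p$ with $\sup p<1$, and define
\begin{equation}
\psi_a(b)=\E\Big[\Delta_{12}\,r_1\rho_2\Big\{\frac{1-p(Z_2)}{\rho_1+\rho_2}+\frac{p(Z_2)}{\rho_1+a\rho_2}\Big\}\Big].
\label{psi}
\end{equation}
Apply Lemma \ref{window} with $\bar v=g$. If $m=2$, then $R_{12}=0$, and $u^\circ/\{m(m-1)g^2\kappa\}$ tends to $\psi_g$ as $\kappa\to0$. For any fixed $m$, $R_{12}\to0$ in mean as $g\to0$, so the same ratio tends to $\psi_0$ as $(g,\kappa)\to(0,0)$. Both limits are locally uniform in $b$.

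Take $a=g$ for (b) and $a=0$ for (c). For Bernoulli$(1/2)$ covariates, with $p_z=p(z)$,
\[
4\psi_a(\log\rho)=r\Big\{\frac{1-p_0}{1+\rho}+\frac{p_0}{\rho+a}\Big\}
-\rho\Big\{\frac{1-p_1}{1+\rho}+\frac{p_1}{1+a\rho}\Big\}.
\]
The assumed inequalities say that this expression is positive at $(p_0,p_1)=(1,0)$ and negative at $(0,1)$. It has the same signs at $(1-\eta,0)$ and $(0,1-\eta)$ for small $\eta>0$. Choose $\kappa$ small, and in (c) also $g$ small, and then choose the windows, so that $u(\log\rho)$ has these two signs. For small $\kappa$, every point on the segment joining the two choices of $p$ defines a window model satisfying C3. By continuity, $u(\log\rho)=0$ at some point of the segment. \qed

\subsection{Several Covariates}
\begin{thm}
\label{support}
Fix $m\ge2$ and a bounded covariate distribution with nonsingular covariance matrix $\Sigma$.
\begin{enumerate}[(a.)]
\item For every $G$ there is $\eta>0$ with the following property. For all $\beta$ and $b$ of norm at most $\eta$, some homogeneous model with coefficient $\beta$ and $\Lambda(t)=t/(2\tau)$ has $\beta^*=b$.
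\item For every $\beta$ and $\eta>0$, there are $G$ and a homogeneous model with coefficient $\beta$ and $\|\beta^*-\beta/2\|<\eta$.
\end{enumerate}
These models satisfy C3.
\end{thm}
By rescaling the covariates, part (a) realizes any pair $(\beta,\beta^*)$ in $\mathbb R^d\times\mathbb R^d$.

\subsubsection*{Proof of Theorem \ref{support}.a}
Let $F_{2i}(t)=p(Z_i)t/\tau$ with $p(z)=1/4+\gamma^T(z-\E Z)$. Since $e^{-1/2}>1/4$, this is a model satisfying C3 for small $(\beta,\gamma)$. By (\ref{score}), $u(b)$ is a smooth function of $(\beta,b,\gamma)$.

Set $\beta=b=0$. Then $B_{12}$ is $p(Z_2)$ times a factor that does not involve $(Z_1,Z_2)$. The mean of this factor does not depend on $\gamma$, because the unconditional distribution of each $W_l$ depends on $p$ only through $\E p(Z)=1/4$. The mean is positive for $t$ near $\tau$, because $g<1$. Hence (\ref{scorefg}) gives
\[
u(0)=c\,\E\{\Delta_{12}p(Z_2)\}=-c\,\Sigma\gamma,
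\]
with $c>0$ free of $\gamma$. By the implicit function theorem, $u(b)=0$ can be solved for a small $\gamma$ whenever $(\beta,b)$ is small. \qed

\subsubsection*{Proof of Theorem \ref{support}.b}
Let $p$ be constant in (\ref{psi}) and let it increase to one. Then $\psi_0$ converges locally uniformly to
\[
\psi(b)=\E\{\Delta_{12}\exp(\beta^TZ_1-b^T\Delta_{12})\}.
\]
This is the gradient of a strictly concave function. At $b=\beta/2$ the exponent is symmetric in $(Z_1,Z_2)$, so $\psi(\beta/2)=0$. Thus $(b-\beta/2)^T\psi(b)<0$ on the sphere $\|b-\beta/2\|=\eta$. By the limits following (\ref{psi}), the same holds for the score $u$ of a suitable window model. Its maximizer therefore lies inside the sphere. \qed

\section{Worst-case Bias of Weighted Partial Likelihoods}
\subsection{Order and Leading Constant}
\begin{thm}
\label{worst}
Let $\delta=(1-g)/(1+mg)$.
\begin{enumerate}[(a.)]
\item In every model, $\min(1,\|\beta^*-\beta\|)\le C\delta$, where $C$ depends only on $M$.
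\item There are absolute constants $c,M_0>0$ with the following property. For every $m\ge2$, every $G$ and every nonrandom rule, some homogeneous model with one Bernoulli$(1/2)$ covariate, satisfying C1--C3 with $M=M_0$, has $|\beta^*-\beta|\ge c\delta$.
\item Replace $G$ in (\ref{lik}) by the Kaplan--Meier estimator from the same center. For every $m\ge2$ and $g\in(0,1)$, there are $G$ with $G(\tau)=g$ and a homogeneous model, with one Bernoulli$(1/2)$ covariate and $\beta=0$, whose expected score is positive at all $b\le\delta/5$.
\item Fix $G$, $M$, $a\in\mathbb R^d$ and a bounded covariate distribution with nonsingular covariance matrix $\Sigma$. Consider all models with $\beta=0$ and $\Lambda(\tau)\le M$ in which the covariates are i.i.d.\ with this distribution and independent of $\Lambda$. With the supremum taken over these models,
\[
\lim_{m\to\infty}m\,\sup|a^T\beta^*|=\frac{1-g}{2g}\;\E\,|a^T\Sigma^{-1}(Z-\E Z)| .
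\]
For one binary covariate and $a=1$, the limit is $(1-g)/g$.
\end{enumerate}
\end{thm}

\subsubsection*{Proof of Theorem \ref{worst}.a}
Suppose $\beta^*\ne\beta$. Let $e$ be the unit vector from $\beta$ towards $\beta^*$, and let $s=\min(1,\|\beta^*-\beta\|)$. By concavity and Lemma \ref{curv},
\[
0\le e^Tu(\beta+se)\le C\delta J-cJs .
\]
Since $J>0$, the claim follows. \qed

\subsubsection*{Proof of Theorem \ref{worst}.b}
All constants in this proof are absolute. Take $\bar v$ from Lemma \ref{window}, and put $\omega=\max(g,\bar v)$ and $N=1+m\omega$. For a number $r\ge1$ to be chosen, let $\beta=\log r$, $\kappa=1/(2r)$, $p(0)=1/4$ and $p(1)=0$. In the limit of (\ref{scorerule}), only pairs with $Z_i=1$ and $Z_j=0$ contribute. Hence
\begin{equation}
u^\circ(\beta)=\frac{m(m-1)g}{16}\int_0^\kappa re^{-rx}D(x)\,dx .
\label{uD}
\end{equation}
Here, with $y=r+R_{12}$ and the expectation also taken over $Z_3,\dots,Z_m$,
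\[
D=\E\Big(\frac{\bar v}{y+\bar v}-\frac g{y+1}\Big)
=\E\,\frac{\bar v(1-g)-(g-\bar v)y}{(y+\bar v)(y+1)} .
\]
The last denominator lies between $y^2$ and $4y^2$. Since $\E y\le2rN$, we have $\E y^{-k}\ge(2rN)^{-k}$ for $k=1,2$.

Suppose first that $\bar v\ge g$, and take $r=1$. Then
\[
D\ge\frac{c\bar v}N\Big(\frac{1-g}N+1-\frac g{\bar v}\Big)\ge\frac{c\,\omega\delta}{2N}.
\]
Indeed, $(1-g)/N\ge\delta/2$ if $\bar v\le2g$, and $1-g/\bar v\ge1/2\ge\delta/2$ otherwise.

Suppose next that $\bar v<g$, so that $N=1+mg$. Each of the other $m-2$ patients has $Z_l=W_l=1$ with probability at least $g/4$. By (\ref{inv}), $\E y^{-k}\le C(rN)^{-k}$. There are therefore constants $0<c_1\le C_1$, free of $r$, such that
\[
c_1\bar v\delta/r-C_1(g-\bar v)\ \le\ rND\ \le\ C_1\bar v\delta/r-c_1(g-\bar v).
\]
Let $\theta=c_1/(4C_1)$. If $g-\bar v\le\theta g\delta$, then $\bar v\ge g/2$, and the choice $r=1$ gives $ND\ge c_1g\delta/4$. Otherwise the choice $r=2C_1/(c_1\theta)$ gives $rND\le-c_1\theta g\delta/2$.

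In each case $r$ is bounded by an absolute constant, $D$ has one sign on $(0,\kappa)$, and $|D|\ge c\omega\delta/N$. By (\ref{uD}),
\[
|u^\circ(\beta)|\ge c\,\delta\,m^2g\omega/N .
\]
For $|b-\beta|\le1$, (\ref{V}) gives $V_i\le C\min(1,\sum_{j\ne i}W_j)$, and so
\[
|du^\circ(b)/db|\le Cmg\min(1,m\omega)\le 2Cm^2g\omega/N .
\]
For a small $c_2>0$, it follows that $u^\circ$ has the same nonzero sign at the two points $\beta\pm c_2\delta$. By Lemma \ref{window}, so does the score $u$ of some window model. Since $u$ is decreasing, its zero lies outside this interval. The bound on $r$ gives C1--C3 with an absolute constant $M_0$. \qed

\subsubsection*{Proof of Theorem \ref{worst}.c}
Take the window model with $\beta=0$, $p(0)=1/2$ and $p(1)=0$, whose windows are the first and last thirds of $[0,\tau]$. Let $G$ decrease only on the middle third. By symmetry, the expected score is a positive multiple of the mean score term of patient 1, given that this patient has an observed graft failure. Under this conditioning $Z_1$ is still Bernoulli$(1/2)$. Let $\kappa\to0$, so that the probability of another graft failure tends to zero.

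Among the other patients, $N\sim\mathrm{Bin}(m-1,3/4)$ avoid DWFG, and their covariates have mean $2/3$. Of these, $A\sim\mathrm{Bin}(N,g)$ remain uncensored. The patients with DWFG have $Z=0$ and Kaplan--Meier weight $(A+1)/(N+1)$. The total weight is thus $m(A+1)/(N+1)$. Given $(N,A)$, the mean score term at $b=0$ is
\[
\frac12-\frac{N+1}{m(A+1)}\Big(\frac12+\frac{2A}3\Big).
\]
Now $\E(N+1)=(3m+1)/4$ and $\E\{(N+1)/(A+1)\mid N\}=\{1-(1-g)^{N+1}\}/g$. The expectation of the display is therefore
\[
\frac{(1-g)\{1-(1-3g/4)^{m-1}\}}{6mg}\ \ge\ \frac{(1-g)(1-e^{-3mg/8})}{6mg}\ \ge\ \frac\delta{16},
\]
where the last step uses $1-e^{-x}\ge x/(1+x)$. The derivative of a score term is minus a variance of a binary variable, so it lies in $[-1/4,0]$. As $\delta/16>\delta/20$, the expected score is positive up to $b=\delta/5$ once $\kappa$ is small. \qed

\subsubsection*{Proof of Theorem \ref{worst}.d}
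All remainders below are uniform over the class. We have $\mu_i=\mu=Ge^{-\Lambda}\ge ge^{-M}$. Put $h=\E\int\mu\,d\Lambda$, so that $\E\Lambda(\tau)\le Ch$. By part (a), $\|\beta^*\|\le C/m$ for large $m$.

Let $f(z)$ be $1$, $z$ or $zz^T$. Given $\Lambda$, the average $m^{-1}\sum_jW_jf(Z_j)$ differs from $\mu\,\E f(Z)$ by $O(m^{-1/2})$ in $L^2$. To see this, first replace $W_j$ by its mean $\mu$ given $\F$, and then average over the covariates. Since $V_i$ is bounded, it follows that $-\nabla^2L(b)=mh\{\Sigma+o(1)\}$ for $\|b\|\le C/m$. Hence
\[
m\beta^*=\{\Sigma^{-1}+o(1)\}\,u(0)/h .
\]

At $b=0$, Hoeffding's inequality for $R_{ij}$ gives $B_{ij}=\{1+o(1)\}q_j/(m\mu)^2$, where
\[
q_j(t)=\EF W_j(1-W_j)=G(t)\int_0^t\{1-G(t)/G(s)\}\,dF_{2j}(s).
\]
Insert this in (\ref{scorefg}). We have $\sum_i\Delta_{ij}=m(\bar Z-Z_j)$, and the center mean $\bar Z$ may be replaced by $\E Z$ with an error $o(h)$ in $u(0)$. With $\xi_j=a^T\Sigma^{-1}(Z_j-\E Z)$ and $Q_j=\int(q_j/\mu)\,d\Lambda$, we obtain
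\begin{equation}
m\,a^T\beta^*=-\frac1{mh}\sum_{j=1}^m\E(\xi_jQ_j)+o(1).
\label{lead}
\end{equation}
Since $F_{2j}\le e^{-\Lambda(\tau)}$,
\[
0\le Q_j\le(1-g)\int e^{\Lambda(t)-\Lambda(\tau)}d\Lambda(t)=(1-g)(1-e^{-\Lambda(\tau)}).
\]
Also $h\ge g\,\E(1-e^{-\Lambda(\tau)})$. The variable $\xi_j$ is independent of $\Lambda$, and its positive and negative parts both have mean $\E|\xi_j|/2$. This proves the upper bound.

For the lower bound, take a window model with any $\kappa\in(0,M]$ and $p(Z_j)=e^{-\kappa}I(\xi_j<0)$. As the windows shrink to $0$ and $\tau$,
\[
Q_j\to(1-g)(1-e^{-\kappa})I(\xi_j<0),\qquad h\to g(1-e^{-\kappa}).
\]
The main term of (\ref{lead}) then tends to the stated constant. For a binary covariate, $\E|Z-\E Z|=2\,\mathrm{Var}(Z)$, which gives the last assertion. \qed

\subsection{The Unbiased Rules}
\begin{thm}
\label{unique}
Fix $m\ge2$ and $G$. A rule gives $\beta^*=\beta$ in every model if and only if, for almost every $s<t$, the variable $v(s,t,\zeta)$ is Bernoulli with mean $G(t)/G(s)$.
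\end{thm}

\subsubsection*{Proof of Theorem \ref{unique}}
For such a rule the inner expectation in (\ref{scorerule}) vanishes almost everywhere, so $u(\beta)=0$. This direction is the usual argument for censoring-complete data \citep{fg,ruan}.

Conversely, suppose that $u(\beta)=0$ in every model. Take $Z_1=0$, $Z_2=\dots=Z_m=1$ and $\beta=\log r$, where $r\ge2$ is an integer. Let only patient 1 be exposed to DWFG before $\tau$, with mass $1/4$ spread uniformly on an interval $H$. Let $\Lambda$ spread mass $\kappa$ uniformly on a later interval $H'$. Divide (\ref{scorerule}) by $\kappa$ and let $\kappa\to0$. We find that
\[
\E\Big\{\frac{G(s)\,v}{r(1+N)+v}-\frac{G(t)}{r(1+N)+1}\Big\}
\]
has integral zero over $H\times H'$, where $N\sim\mathrm{Bin}(m-2,G(t))$ is independent of $v=v(s,t,\zeta)$. The rectangle is arbitrary. So, for almost every $(s,t)$, the expression vanishes for all integers $r\ge2$. Expanding in powers of $1/r$ gives
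\[
\sum_{k\ge1}(-1)^{k-1}r^{-k}\,\E(1+N)^{-k}\,\{G(s)\,\E v^k-G(t)\}=0 .
\]
A power series whose zeros accumulate at the origin vanishes identically. Thus $\E v=\E v^2=G(t)/G(s)$. Since $0\le v\le1$, the variable $v$ is Bernoulli. \qed

\section{Large Sample Properties of the Penalized Estimator}
The oracle estimator maximizes $l^S$ over vectors supported on $\{j:\beta_j\ne0\}$.

\begin{thm}
\label{sample}
Fix $G$ and $M$. Let $K\to\infty$, let $m\ge2$ and the model vary with $K$ subject to C1--C3, and suppose that $\beta^*$ stays bounded. The last assumption holds if the model and $m$ are fixed, if $m\to\infty$, or in the setting of Theorem \ref{generic}.
\begin{enumerate}[(a.)]
\item $\hat\beta-\beta^*=O_p(n^{-1/2})$ and $\hat\beta-\beta=O_p(n^{-1/2}+m^{-1})$.
\item If $\lambda\to0$, then for each of the four penalties, every local maximizer $\tilde\beta$ of (\ref{pen}) satisfies $\tilde\beta-\beta^*\to0$ in probability.
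\item Let $\beta$ be fixed, $\lambda\to0$ and $\lambda/(n^{-1/2}+m^{-1})\to\infty$. For SCAD and MCP, the oracle estimator is a local maximizer of (\ref{pen}) with probability tending to one. Its error is $O_p(n^{-1/2}+m^{-1})$.
\item In the setting of Theorem \ref{generic}, each of $\hat\beta$ and the oracle estimator is root-$n$ consistent if and only if $K=O(m)$.
\end{enumerate}
\end{thm}

\subsubsection*{Proof of Theorem \ref{sample}.a}
Constants may now depend on $g$ and on the bound for $\beta^*$. Theorem \ref{worst}.a and boundedness give $\|\beta^*-\beta\|\le C/m$. So the second assertion follows from the first.

We first treat $G$ as known. The center score $\nabla l(\beta^*)$ has mean zero. By Lemma \ref{curv} and (\ref{V}), its mean given $\F$ has norm at most $C+mM^2\|\beta^*-\beta\|=O(1)$.

Replace the outcome of one patient by a conditionally independent copy, and let $Y$ count the other patients of the center with $X_j\ge\tau$. The patient's own score term changes by at most $4M$. Every other term changes by at most $C/(1+Y)$. By C3 and (\ref{inv}), $\EF\{m^2/(1+Y)^2\}\le C$. The Efron--Stein inequality bounds a variance by half the sum of the mean squared changes. Thus the conditional variance of each coordinate of the center score is at most $Cm$. Summing over centers, the score at $\beta^*$ is $O_p(n^{1/2})$.

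The negative Hessians of the centers at $\beta^*$ are i.i.d.\ and have norm at most $mM^2$. Their mean is at least $cmI$, by Lemma \ref{curv} and C3. By Chebyshev's inequality, their sum is at least $cnI/2$ with probability tending to one.

Next we replace $G$ by $\hat G$. Given all failure times, $\hat G$ is a Kaplan--Meier estimator from i.i.d.\ times censored at fixed points. Let $Y_n(t)$ count all patients with $X_i\ge t$. Up to the time at which $Y_n$ vanishes, the right-continuous version of $\hat G/G-1$ is a martingale on $[0,\tau)$. Its predictable variation is $\int(\hat G/G)^2Y_n^{-1}d(-\log G)$; see \citet[Section IV.3]{abgk}. By C3, $Y_n(\tau)\ge ng/(2M)$ with probability tending to one. Lenglart's inequality then gives
\[
\sup_{t\le\tau}|\hat G(t)/G(t)-1|=O_p(n^{-1/2}).
\]
All the $\pi_j$ in (\ref{V}) are therefore multiplied by $1+O_p(n^{-1/2})$, uniformly. The total score changes by $O_p(n^{1/2})$, and the Hessian bound is preserved. Moving $b$ by at most one also changes each $\pi_j$ by a bounded factor. Hence
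\begin{equation}
\nabla l^S(\beta^*)=O_p(n^{1/2}),\qquad
-\nabla^2l^S(b)\succeq cnI\ \text{ for all }\|b-\beta^*\|\le1,
\label{key}
\end{equation}
the latter with probability tending to one. By concavity, $\hat\beta$ exists with probability tending to one, and for all $b$
\begin{equation}
cn\min(1,\|b-\beta^*\|)\le\|\nabla l^S(b)\|+\|\nabla l^S(\beta^*)\| .
\label{final}
\end{equation}
Taking $b=\hat\beta$ completes the proof. \qed

\subsubsection*{Proof of Theorem \ref{sample}.b}
The LASSO, SCAD and MCP penalties are $\lambda$-Lipschitz. At a local maximizer, each coordinate of $\nabla l^S$ is therefore at most $n\lambda$ in absolute value, and (\ref{final}) applies.

For the adaptive LASSO the penalty is $\lambda|b_j|/|\hat\beta_j|$ and $Q^S$ is concave. So $Q^S(\tilde\beta)\ge Q^S(\hat\beta)$, which gives $l^S(\hat\beta)-l^S(\tilde\beta)\le nd\lambda$. By (\ref{key}) and concavity, $\tilde\beta-\hat\beta\to0$ in probability. \qed

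\subsubsection*{Proof of Theorem \ref{sample}.c and \ref{sample}.d}
The model restricted to the relevant covariates again satisfies C1--C3, because $F_{2i}$ may depend on the omitted ones. In (c) the conditions on $\lambda$ force $m\to\infty$, so part (a) applies to the restricted model. Thus the oracle estimator is within $O_p(n^{-1/2}+m^{-1})$ of both $\beta$ and $\hat\beta$. By (\ref{V}), the full score at the oracle estimator is $o_p(n\lambda)$, and its relevant coordinates are zero.

We finish with the argument of \citet{fanli}. With probability tending to one, SCAD and MCP are constant near each relevant coordinate. In each other coordinate their right derivative at zero is $\lambda$, which dominates the score divided by $n$. Since $l^S$ is concave, the oracle estimator is a local maximizer. This proves (c).

In (d), Theorem \ref{generic} applies to the full and to the restricted model. In both, $n^{1/2}\|\beta^*-\beta\|$ lies between two positive multiples of $(K/m)^{1/2}$. The claim now follows from part (a). \qed

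\end{document}
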